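\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\en}[1]{|\!|\!| #1 |\!|\!|}

\begin{document}

\begin{center}
\textbf{\Large The Hessian of Entropic Optimal Transport between Random Point Clouds: Consistency below the Nearest-Neighbor Scale}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
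Second-order methods for shuffled regression and point cloud registration use the Hessian of the entropic optimal transport loss between two samples. For small regularization $\eps$, this Hessian involves the inverse of an ill-conditioned random matrix, and it is unclear what it estimates. We prove that it estimates the Hessian of the unregularized Wasserstein loss between the two populations. For independent samples of size about $M$ from smooth positive densities on smooth uniformly convex domains in dimension $d\ge3$, convergence in $L^1$ holds whenever $\eps\to0$ and $\eps\ge M^{-2/d}(\log M)^{-c}$, for some $c>0$. The kernel width may therefore be much smaller than the distance between neighboring points. In this regime the Hessian measures the effective conductivity of a strongly disordered network, and the theorem computes that conductivity exactly: disorder produces no correction. In the plane, convergence holds down to $\eps$ of order $(\log M)/M$. For every $d\ge2$, the Hessian stays asymptotically unbiased for $\eps$ polynomially smaller than $M^{-2/d}$. The $L^1$ convergence extends to the Hessian computed by truncated SVD, and it fails at the nearest-neighbor scale when a cloud is transported to itself. The proof uses no spectral gap. It combines an integration-by-parts identity with a multiscale construction of bounded correctors.
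\end{abstract}

\section{Introduction}

In shuffled regression and point cloud registration, one observes sources $\bX=(X_i)_{i=1}^M$ and targets $\bY=(Y_j)_{j=1}^N$ in $\R^d$, and seeks a map that aligns them without knowing which point goes where. A standard loss for this task is the entropy-regularized optimal transport (EOT) cost
\begin{equation}\label{eq:EOT}
\mathrm{OT}_\eps(\bX,\bY)=\min_{\Pi}\ \sum_{ij}\Pi_{ij}\Big(\tfrac12|X_i-Y_j|^2+\eps\log(MN\Pi_{ij})\Big),
\end{equation}
where $\Pi\ge0$ has row sums $1/M$ and column sums $1/N$.

Li, Lu, Tao and Ye \cite{LLTY} derived a closed formula for the Hessian of \eqref{eq:EOT} in $\bX$ and used it in Newton's method. The formula requires the pseudo-inverse of
\begin{equation}\label{eq:H}
\bH=\begin{bmatrix}\frac1M I_M&\Pi\\ \Pi^\top&\frac1N I_N\end{bmatrix}.
\end{equation}
For equally spaced points on a circle, they showed that $\bH$ becomes exponentially ill-conditioned once $\sqrt\eps$ falls below the spacing of the points. They stabilized the computation by truncated singular value decomposition (SVD), and left the large-sample, small-$\eps$ behavior for random data to future work.

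Behind the question of conditioning lies a more basic one: does this Hessian describe the curvature of the population loss, or only the accidents of the sample? There is reason for doubt. At $\eps=0$ the loss is piecewise quadratic in $\bX$, and its Hessian does not see the rearrangement of mass at all. At the nearest-neighbor scale $\eps\asymp M^{-2/d}$, a ball of radius $\sqrt\eps$ contains $O(1)$ points on average. Up to signs, $\bH$ is then the Laplacian of a resistor network whose disorder does not average out locally, and whose conductances depend on the whole sample. The effective conductivity of a disordered network usually has no closed form and depends on the strength of the disorder.

We show that for this network it has a closed form, and that its value is exactly the one needed to reproduce the Wasserstein Hessian. The reason is a symmetry. A flow that preserves the source distribution changes the sample but not its law, so the expected loss is constant along the flow. This determines the mean of the Hessian at every $\eps$. Most of the work goes into showing that a single sample is close to the mean.

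The paper makes three contributions.
\begin{itemize}
\item \emph{Consistency of the Hessian.} Theorem~\ref{thm:main} bounds the distance between the empirical EOT Hessian and the population Wasserstein Hessian. For $d\ge3$ it gives convergence at and below the nearest-neighbor scale.
\item \emph{A substitute for the spectral gap.} Proposition~\ref{prop:corrector} shows that the linear system with matrix $\bH$ has bounded approximate solutions, whatever the smallest eigenvalues of $\bH$ are. This yields self-averaging, and it yields a rule for the truncated SVD: when $\eps\gtrsim M^{-2/d}$ and $d\ge3$, every relative threshold $\alpha=o(\eps)$ is consistent.
\item \emph{Scope of the phenomenon.} The convergence extends to noisy shuffled pairs. It fails for the Hessian of a cloud transported to itself, which was suggested in \cite{LLTY} as a cheap surrogate.
\end{itemize}

\subsection{Outline}
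Section~\ref{sec:setting} sets up the two Hessians. Section~\ref{sec:conv} reviews earlier work, states the main theorem and treats the mean. Section~\ref{sec:self} proves self-averaging. Section~\ref{sec:examples} gives two examples of inconsistency, and Section~\ref{sec:appl} gives the consequences for shuffled regression. The appendices contain a displacement estimate and the expansion of the population loss.

\section{Optimal Transport Losses and Their Hessians}\label{sec:setting}

\subsection{Setting}
Let $d\ge2$, and let $\Omega,\Omega'\subset\R^d$ be bounded, smooth, uniformly convex open sets. Let $\mu,\nu$ be probability measures with smooth positive densities on $\overline\Omega,\overline{\Omega'}$. We use the same letters for the densities. By \cite{Caffarelli,Urbas}, the optimal map $T=\nabla\varphi$ from $\mu$ to $\nu$ is a smooth diffeomorphism $\overline\Omega\to\overline{\Omega'}$, and $\varphi$ is uniformly convex. With $\varphi^*$ the convex conjugate,
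\begin{equation}\label{eq:D}
D(x,y):=\varphi(x)+\varphi^*(y)-x\cdot y\ \asymp\ |y-T(x)|^2\qquad\text{on }\overline\Omega\times\overline{\Omega'}.
\end{equation}

The points $X_i\sim\mu$ and $Y_j\sim\nu$ are all independent. We assume $M,N\ge2$, $C_0^{-1}\le N/M\le C_0$ and $0<\eps\le1$. The empirical measures are $\hat\mu,\hat\nu$. We write $\E_i$ for integration over $X_i$ alone. The relevant scales are
\[
\delta=\begin{cases}M^{-2/d},&d\ge3,\\ (\log M)/M,&d=2,\end{cases}
\qquad \ell=\sqrt{\eps+\delta},\qquad \beta=\frac{\ell^2}{\eps}=1+\frac\delta\eps .
\]

Let $F_t:\overline\Omega\to\R^d$ be smooth in $(t,x)$, with $F_0=\mathrm{id}$. Put $v=\partial_tF_t|_{t=0}$ and $\ddot F=\partial_t^2F_t|_{t=0}$. We compare the second derivatives at $t=0$ of
\[
\hat L(t)=\mathrm{OT}_\eps(F_t(\bX),\bY)\qquad\text{and}\qquad L(t)=\tfrac12W_2^2\big((F_t)_\#\mu,\nu\big).
\]
Constants $c,C$ depend only on $\mu,\nu,F,C_0$. The convention of \cite{LLTY} is obtained by doubling both the cost and $\eps$.

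\subsection{The EOT Hessian as a least-squares problem}
For $\psi\in\R^N$, let $\psi^\eps(x)=\eps\log\big(\frac1N\sum_je^{(x\cdot Y_j-\psi_j)/\eps}\big)$. By duality \cite{PC},
\[
\mathrm{OT}_\eps(\bX,\bY)=\frac1{2M}\sum_i|X_i|^2+\frac1{2N}\sum_j|Y_j|^2-\frac{\Phi(\bX)}M,\qquad
\Phi(\bX)=\min_\psi\Big\{\sum_i\psi^\eps(X_i)+\frac MN\sum_j\psi_j\Big\}.
\]
From now on, $\psi$ is the unique minimizer for which $\hat\varphi:=\psi^\eps$ satisfies $\int\hat\varphi\,d\mu=0$. It depends smoothly on $\bX$, by the implicit function theorem. The function $\hat\varphi$ is convex, and its gradient takes values in $\Omega'$. The optimal coupling and the gradient of $\Phi$ are
\begin{equation}\label{eq:Pi}
\Pi_{ij}=\frac{1}{MN}e^{(X_i\cdot Y_j-\hat\varphi(X_i)-\psi_j)/\eps},\qquad
\nabla_i\Phi=\nabla\hat\varphi(X_i)=M\sum_j\Pi_{ij}Y_j=:\hat T_i .
\end{equation}

For an $M\times N$ array $f$, set $\|f\|_\Pi^2=\eps^{-1}\sum_{ij}\Pi_{ij}f_{ij}^2$. Write $(a\oplus b)_{ij}=a_i+b_j$, and define
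\begin{equation}\label{eq:Q}
Q(v)=\min_{a\in\R^M,\,b\in\R^N}\|h^v-a\oplus b\|_\Pi^2,\qquad h^v_{ij}=v(X_i)\cdot(Y_j-X_i).
\end{equation}
This is the power dissipated in a network with conductances $\Pi_{ij}/\eps$ and electromotive forces $h^v_{ij}$. The next lemma restates the Hessian formula of \cite{LLTY}.

\begin{lemma}\label{lem:LS}
Let $r$ be the optimal residual in \eqref{eq:Q}. If each $X_i$ moves with velocity $v(X_i)$, then
\begin{equation}\label{eq:dot}
\dot\Pi_{ij}=\frac{\Pi_{ij}r_{ij}}\eps,\qquad
\frac{d\hat T_i}{dt}=\frac M\eps\sum_j\Pi_{ij}r_{ij}\big(Y_j-T(X_i)\big),\qquad
\frac1M\sum_iv(X_i)\cdot\frac{d\hat T_i}{dt}=Q(v).
\end{equation}
Consequently,
\begin{equation}\label{eq:empHess}
\hat L''(0)=\frac1M\sum_i\Big(|v(X_i)|^2+\ddot F(X_i)\cdot(X_i-\hat T_i)\Big)-Q(v).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:Pi}, the array $\eps\dot\Pi_{ij}/\Pi_{ij}$ has the form $h^v-a\oplus b$. The row and column sums of $\dot\Pi$ vanish, and these are the normal equations of \eqref{eq:Q}. This proves the first identity. The second follows because the row sums vanish. For the third, $\sum_{ij}\dot\Pi_{ij}\,v(X_i)\cdot Y_j=\sum_{ij}\dot\Pi_{ij}r_{ij}=\|r\|_\Pi^2$. The chain rule gives \eqref{eq:empHess}.
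\end{proof}

For $z=(a,b)$ we have $z^\top\bH z=\eps\|a\oplus b\|_\Pi^2$. Hence $Q(v)=\|h^v\|_\Pi^2-\eps^{-1}\rho^\top\bH^\dagger\rho$, where $\rho$ lists the row and column sums of $(\Pi_{ij}h^v_{ij})$. The truncated SVD of \cite{LLTY} keeps only the eigenvalues larger than $\alpha\lambda_{\max}(\bH)$. This amounts to restricting $z$ in \eqref{eq:Q} to the span of the corresponding eigenvectors. We denote the restricted minimum by $Q_\alpha(v)$, and the resulting value of \eqref{eq:empHess} by $\hat L''_\alpha(0)$. Thus $Q_\alpha\ge Q_0=Q$.

\subsection{The Wasserstein Hessian}
Let $\mathbf n$ be the outer normal of $\Omega$. Decompose
\begin{equation}\label{eq:helm}
v=w+(\nabla\eta)\circ T,\qquad \operatorname{div}(\mu w)=0\ \text{ in }\Omega,\qquad w\cdot\mathbf n=0\ \text{ on }\partial\Omega .
\end{equation}
Since $(\nabla\eta)\circ T=(\nabla^2\varphi)^{-1}\nabla(\eta\circ T)$, this is a uniformly elliptic conormal problem for $\eta\circ T$ with smooth compatible data. So $w$ and $\eta$ exist and are smooth up to the boundary. The flow of $w$ preserves $\mu$. Taylor's formula gives
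\begin{equation}\label{eq:taylor}
v(x)\cdot(y-T(x))=w(x)\cdot(y-T(x))+\eta(y)-\eta(T(x))+O(|y-T(x)|^2).
\end{equation}

\begin{lemma}\label{lem:pop}
The function $L$ has a second-order Taylor expansion at $0$, with $L'(0)=\int v\cdot(x-T(x))\,d\mu$ and
\begin{equation}\label{eq:popHess}
L''(0)=\int\Big(|v|^2+\ddot F\cdot(x-T(x))\Big)d\mu-q,\qquad q:=\int w\cdot\nabla^2\varphi\,w\,d\mu .
\end{equation}
\end{lemma}

This is a case of the second variation formula of Peyr\'e, Poon and Tron \cite{PPT}; see also \cite{CDK}. A short proof is in Appendix~\ref{app:pop}.

\section{Convergence of the Hessian}\label{sec:conv}

\subsection{Previous results}
At fixed $\eps$, empirical entropic potentials and maps converge to their entropic population versions at the parametric rate; see for instance \cite{GKRS}. For $\eps\to0$, Pooladian and Niles-Weed \cite{PNW} obtained rates for the map, and Mordant \cite{Mordant} obtained limit laws for potentials and maps. These results concern first derivatives of the loss, and their choices of $\eps$ put a growing number of points in each kernel window. The same is true of the choice of bandwidth in the spectral convergence theory for Sinkhorn-normalized kernels on one cloud \cite{WR}.

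For second derivatives, Mordant and Xu \cite{MX} and Xu \cite{Xu} found the small-$\eps$ limit of the Hessian of the Sinkhorn divergence at a pair of equal measures. The measure is fixed, and is finitely supported in \cite{MX} and absolutely continuous in \cite{Xu}. They also use a variational argument to avoid a spectral gap. The computation of \eqref{eq:empHess} at large scale is developed in \cite{Flash}. We know of no published result that identifies the limit of \eqref{eq:empHess} for two samples as $M\to\infty$ and $\eps\to0$ together.

\subsection{The main theorem}

\begin{theorem}[\textbf{Consistency of the EOT Hessian}]\label{thm:main}
There are constants $\kappa>0$ and $C<\infty$ such that the following hold.
\begin{itemize}
\item[(a)] For every $0<\eps\le1$,
\[
\big|\E\hat L''(0)-L''(0)\big|\le C\Big(1+\frac\delta\eps\Big)^2\eps^\kappa .
\]
If $v=w$ in \eqref{eq:helm}, the left side is at most $C\sqrt{\eps+\delta}$, however small $\eps$ is.
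\item[(b)] If in addition $M\eps\ge2$ and $0\le\alpha\le\eps/2$, then, with $\eps/0=\infty$,
\[
\E\big|\hat L''_\alpha(0)-L''(0)\big|\le C\Big(1+\frac\delta\eps\Big)^2\Big(\eps^\kappa+\big(\log\min\{M\eps,\eps/\alpha\}\big)^{-\kappa}\Big).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:regimes}
Let $M\to\infty$ and $\eps\to0$. Then $\hat L''_\alpha(0)\to L''(0)$ in $L^1$ in each of the following regimes:
\begin{itemize}
\item[(i)] $d\ge2$, $\liminf\eps/\delta>0$ and $\alpha=o(\eps)$;
\item[(ii)] $d\ge3$, $\eps\ge M^{-2/d}(\log M)^{-\kappa/4}$ and $\alpha\le\eps^2$.
\end{itemize}
Both include the exact Hessian $\alpha=0$. Moreover, $\E\hat L''(0)\to L''(0)$ whenever $\eps\ge\delta^{1+\kappa/4}$.
\end{corollary}
\begin{proof}
In (i), $\beta$ is bounded and $M\eps\to\infty$. For the other claims it remains to consider $\eps\le\delta$. In (ii), $\beta^2\le C(\log M)^{\kappa/2}$, while $\min\{M\eps,\eps/\alpha\}$ and $1/\eps$ are at least a positive power of $M$. In the last claim, $\beta^2\eps^\kappa\le4\delta^{\kappa/2}$.
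\end{proof}

Take $\mu=\nu$, $d\ge3$ and $\eps=\lambda M^{-2/d}$. The proof shows that $Q(w)\to\int|w|^2d\mu$. In this sense the effective conductivity of the network $\Pi/\eps$ is exactly the density $\mu$, for every $\lambda>0$.

The only geometric input to the proof is the following estimate, proved in Appendix~\ref{app:disp}. Put $\Delta_{ij}=|Y_j-T(X_i)|$.

\begin{proposition}[\textbf{Displacement and overfitting}]\label{prop:disp}
There is $p\in(2,3]$, depending only on $\mu,\nu$, such that
\[
\E\sum_{ij}\Pi_{ij}\Delta_{ij}^p\le C\ell^p,\qquad \E\int\hat\varphi\,d(\mu-\hat\mu)\le C\ell^2 .
\]
\end{proposition}

We fix this $p$ and set $\gamma=\frac12-\frac1p\in(0,\frac16]$ and $\kappa=\gamma/4$. By Jensen's inequality, $\E|\hat T_i-T(X_i)|\le C\ell$. Also $M^{-1/2}\le C\ell$. So the sum in \eqref{eq:empHess} differs from the first integral in \eqref{eq:popHess} by at most $C\ell$ in $L^1$. It therefore suffices to prove Theorem~\ref{thm:main} with $Q_\alpha(v)$ and $q$ in place of $\hat L_\alpha''(0)$ and $L''(0)$.

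\subsection{A Ward identity and the mean of the Hessian}
Let $\bX'$ be $\bX$ with $X_1$ replaced by an independent copy $X_1'$. In the rest of this section and in Section~\ref{sec:self}, a prime on a function of the sample denotes its value at $(\bX',\bY)$.

The case $S=1$ of the next proposition is an identity of the kind known in physics as a Ward identity; compare the statistical tilt symmetry of \cite{SVBO}. The general case says that $Q(w)$ is nearly uncorrelated with every statistic that is insensitive to one point.

\begin{proposition}[\textbf{Ward identity}]\label{prop:ward}
Let $S(\bX,\bY)$ be measurable and symmetric in the $X_i$, with $|S|\le1$. Then
\begin{equation}\label{eq:ward}
\big|\E[S\,(Q(w)-q)]\big|\le C\ell+C\sqrt\beta\,\big(\E|S-S'|^2\big)^\gamma .
\end{equation}
In particular, $|\E Q(w)-q|\le C\ell$ and $\E Q(w)\le C$. Moreover, $G=\sum_iw(X_i)\cdot\hat T_i$ satisfies
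\begin{equation}\label{eq:gradG}
\|\nabla_1G\|_{L^{1/(1-\gamma)}}\le C\sqrt\beta .
\end{equation}
\end{proposition}
\begin{proof}
Let $r$ be the optimal residual for $w$, and let $J$ be the Jacobian matrix of $w$. By the symmetry of $\nabla^2\Phi$ and \eqref{eq:dot},
\begin{equation}\label{eq:nablaG}
\nabla_iG=J(X_i)^\top\hat T_i+\frac M\eps\sum_j\Pi_{ij}r_{ij}\big(Y_j-T(X_i)\big),
\end{equation}
and
\[
\frac1M\sum_iw(X_i)\cdot\nabla_iG=Q(w)+\frac1M\sum_i(Jw)(X_i)\cdot\hat T_i .
\]
By \eqref{eq:helm}, $\int w\cdot\nabla f\,d\mu=0$ for every $f\in C^1(\overline\Omega)$. The choice $f=w\cdot T$ gives $\int(Jw)\cdot T\,d\mu=-q$. Hence
\begin{equation}\label{eq:div}
\E\Big|Q(w)-q-\frac1M\sum_iw(X_i)\cdot\nabla_iG\Big|\le C\ell,\qquad \E_i[w(X_i)\cdot\nabla_iG]=0 .
\end{equation}
This proves $|\E Q(w)-q|\le C\ell$.

Let $s=1/(1-\gamma)$, so that $\frac1s=\frac12+\frac1p$. The first term of \eqref{eq:nablaG} is bounded. By Jensen's inequality, exchangeability and H\"older's inequality, the $L^s$ norm of the second is at most
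\[
\frac1\eps\Big(\E\sum_{ij}\Pi_{ij}|r_{ij}|^s\Delta_{ij}^s\Big)^{1/s}\le\frac1\eps\big(\eps\,\E Q(w)\big)^{1/2}\,C\ell\le C\sqrt\beta .
\]
This is \eqref{eq:gradG}. Finally, \eqref{eq:div} and exchangeability give
\[
\E[S\,(Q(w)-q)]=\E\big[(S-\E_1S)\,w(X_1)\cdot\nabla_1G\big]+O(\ell).
\]
Since $|S|\le1$ and $1/\gamma\ge2$, we have $\|S-\E_1S\|_{L^{1/\gamma}}\le C(\E|S-S'|^2)^\gamma$. H\"older's inequality gives \eqref{eq:ward}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(a)}]
Define
\[
h_{ij}=w(X_i)\cdot\big(Y_j-T(X_i)\big).
\]
It differs from $h^w_{ij}$ by a function of $i$, so $Q(w)=\min_{a,b}\|h-a\oplus b\|_\Pi^2$. By \eqref{eq:taylor},
\begin{equation}\label{eq:split}
h^v=h+a^0\oplus b^0+e,\qquad |a^0_i|+|b^0_j|\le C,\qquad |e_{ij}|\le C\Delta_{ij}^2 .
\end{equation}
The domains are bounded, so $\Delta_{ij}^4\le C\Delta_{ij}^p$. Proposition~\ref{prop:disp} gives
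\begin{equation}\label{eq:e}
\E\|e\|_\Pi^2\le C\ell^p/\eps=C\beta^{p/2}\eps^{p/2-1}\le C\beta^2\eps^{2\kappa}.
\end{equation}
Now $|\sqrt{Q(v)}-\sqrt{Q(w)}|\le\|e\|_\Pi$ and $\E Q(w)\le C$. Therefore
\begin{equation}\label{eq:vw}
\E|Q(v)-Q(w)|\le C\beta^2\eps^\kappa .
\end{equation}
Both claims follow from this and $|\E Q(w)-q|\le C\ell=C\sqrt{\beta\eps}$.
\end{proof}

\section{Self-averaging without a Spectral Gap}\label{sec:self}

We would like to take $S$ in \eqref{eq:ward} to be a function of $Q(w)$ itself. But the minimizer in \eqref{eq:Q} involves $\bH^\dagger$ and may be very large, so a small change of $\Pi$ might change $Q(w)$ a great deal. We work instead with
\[
U_B=\min\big\{\|h-a\oplus b\|_\Pi^2:\ \max_i|a_i|\le B,\ \max_j|b_j|\le B\big\},\qquad B>1 .
\]
Clearly $Q(w)\le U_B\le\|h\|_\Pi^2$, and so $\E U_B\le C\beta$. We show that $U_B$ is insensitive to one point, and then that it is close to $Q(w)$.

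\subsection{Replacing one point}
The next lemma is a replace-one, or cavity, argument. Define
\[
\Gamma=\hat\varphi(X_1')-\hat\varphi(X_1)+\Phi(\bX)-\Phi(\bX').
\]

\begin{lemma}\label{lem:cavity}
We have $\Gamma\ge0$, $\E\Gamma\le C\ell^2$, and
\begin{equation}\label{eq:stable}
\E\Big|\sqrt{U_B}-\sqrt{U_B'}\Big|^2\le\frac{CB^2\beta}{M\eps}.
\end{equation}
\end{lemma}
\begin{proof}
The samples $\bX$ and $\bX'$ have the same law. So $\E\Gamma=\E\int\hat\varphi\,d(\mu-\hat\mu)\le C\ell^2$ by Proposition~\ref{prop:disp}.

Let $P_{ij}=(MN)^{-1}\exp\big((X_i'\cdot Y_j-\hat\varphi(X_i')-\psi_j)/\eps\big)$, which uses the new points and the old potentials. Its rows sum to $1/M$, and they agree with those of $\Pi$ for $i\ge2$. By \eqref{eq:Pi} and the marginal constraints on $\Pi'$,
\[
M\eps\,\KL(\Pi'|P)=\sum_i\hat\varphi(X_i')+\frac MN\sum_j\psi_j-\Phi(\bX')=\Gamma .
\]
Thus $\Gamma\ge0$. Relative entropy dominates the squared Hellinger distance, so
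\[
\sum_{i\ge2}\sum_j\Big(\sqrt{\Pi_{ij}}-\sqrt{\Pi'_{ij}}\Big)^2\le\frac\Gamma{M\eps}.
\]
For $(a,b)$ admissible in $U_B$, the arrays $h-a\oplus b$ and $h'-a\oplus b$ are bounded by $CB$ and agree outside the first row. That row has mass $1/M$ in both couplings. Hence
\[
\Big|\|h-a\oplus b\|_\Pi-\|h'-a\oplus b\|_{\Pi'}\Big|^2\le\frac{CB^2}\eps\Big(\frac\Gamma{M\eps}+\frac1M\Big).
\]
This bound is uniform in $(a,b)$, so it passes to the minima. Taking expectations gives \eqref{eq:stable}.
\end{proof}

Now move every source point along the flow $\dot X_i(t)=w(X_i(t))$, and keep $\bY$ fixed. The process $(\bX(t),\bY)$ is stationary. Let $\Pi(t)$, $\hat\varphi_t$, $\psi(t)$, $h(t)$ and $r(t)$ be the corresponding objects, where $r(t)$ is the optimal residual for $w$. Put $u_i(t)=(\hat\varphi_t-\varphi)(X_i(t))$.

\begin{lemma}\label{lem:time}
For $0<\tau\le\eps$, we have $\E|u_1(\tau)-u_1(0)|\le C\ell^2$.
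\end{lemma}
\begin{proof}
Let $\overline\Gamma$ be the integral of $\Gamma$ over $X_1'$. Since $\int\hat\varphi\,d\mu=0$,
\[
\hat\varphi(X_1)=\Phi-\E_1\Phi-\overline\Gamma .
\]
Along the flow, the derivative of $\Phi$ is $G$. The derivative of $\E_1\Phi$ is $\E_1G$, because $\E_1[w(X_1)\cdot\nabla_1\Phi]=0$. The $L^1$ Poincar\'e inequality for $\mu$ and \eqref{eq:gradG} give $\E|G-\E_1G|\le C\sqrt\beta$. By stationarity,
\[
\E|u_1(\tau)-u_1(0)|\le C\tau\sqrt\beta+2\,\E\overline\Gamma+C\tau\le C\ell^2 .\qedhere
\]
\end{proof}

\subsection{Bounded correctors}
The exact minimizer for $h$, called the corrector in homogenization, is the time derivative $(\dot u,\dot\psi)$. We have no useful bound on its size, but Lemma~\ref{lem:time} bounds its difference quotients. A difference quotient at time scale $\tau$ works well on the edges whose conductance stays nearly constant during $[0,\tau]$. For a given edge, the errors from the remaining dyadic scales form a geometric series. Averaging over many scales therefore makes them small.

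\begin{proposition}[\textbf{Bounded correctors}]\label{prop:corrector}
For every $B>1$,
\[
0\le\E[U_B-Q(w)]\le C\beta^2\big((\log B)^{-\gamma/2}+\sqrt\eps\big).
\]
\end{proposition}
\begin{proof}
Since $\E U_B\le C\beta$, we may assume that $B$ is large. Let $n$ be the largest integer with $\sqrt n\,2^n\le B$, so that $n\asymp\log B$. Set
\[
\Lambda=n^{1/2},\qquad\vartheta=n^{-1/4},\qquad\tau_k=2^{-k}\eps\quad(1\le k\le n).
\]
Let $C_1$ be a deterministic bound for $|h_{ij}|$. We may assume $\vartheta\le1/4$ and $\Lambda\ge2(C_1+1)$. For a random array $f$, write $\en f=(\E\|f\|^2_{\Pi(0)})^{1/2}$.

\emph{Step 1: clipped difference quotients.} For $0<\tau\le\eps$, let $h^\tau$ and $r^\tau$ be the averages of $h(t)$ and $r(t)$ over $[0,\tau]$. Then $|h^\tau-h|\le C\tau$. By \eqref{eq:Pi} and \eqref{eq:dot},
\begin{equation}\label{eq:quot}
r^\tau_{ij}=\frac\eps\tau\log\frac{\Pi_{ij}(\tau)}{\Pi_{ij}(0)}=h^\tau_{ij}-a_i^\tau-b_j^\tau,\qquad
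a_i^\tau=\frac{u_i(\tau)-u_i(0)}\tau,\quad b_j^\tau=\frac{\psi_j(\tau)-\psi_j(0)}\tau .
\end{equation}
Clip each entry of $a^\tau$ and $b^\tau$ to the interval $[-\Lambda\eps/\tau,\Lambda\eps/\tau]$. Call the results $\tilde a^\tau$ and $\tilde b^\tau$, and set $\tilde r^\tau=h^\tau-\tilde a^\tau\oplus\tilde b^\tau$. Clipping is odd, nondecreasing and $1$-Lipschitz. So $\tilde a_i^\tau+\tilde b_j^\tau$ lies between $0$ and $a_i^\tau+b_j^\tau$. It follows that
\begin{equation}\label{eq:between}
|\tilde r_{ij}^\tau|\le\max\{|r_{ij}^\tau|,|h_{ij}^\tau|\},\qquad\text{and also}\qquad|\tilde r_{ij}^\tau|\le3\Lambda\eps/\tau .
\end{equation}

\emph{Step 2: the speed of an edge.} Define
\[
\omega_{ij}=\Pi_{ij}(0)^{-1/2}\sup_{0<\tau\le\eps}\frac1\tau\int_0^\tau\Big|\frac d{dt}\sqrt{\Pi_{ij}(t)}\Big|\,dt .
\]
By stationarity, the second moment of this supremum does not change if the starting time is averaged over $[0,\eps]$. The Hardy--Littlewood inequality on $[0,2\eps]$ and \eqref{eq:dot} then give
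\begin{equation}\label{eq:omega}
\E\sum_{ij}\Pi_{ij}\omega_{ij}^2\le C\,\E\sum_{ij}\Big|\frac d{dt}\sqrt{\Pi_{ij}}\Big|^2=\frac{C\,\E Q(w)}{4\eps},
\qquad\text{so}\qquad\en{\eps\omega}\le C .
\end{equation}
Call the edge $ij$ \emph{slow at scale $\tau$} if $\tau\omega_{ij}\le\vartheta$, and \emph{fast} otherwise.

\emph{Step 3: slow edges.} On a slow edge, $|\sqrt{\Pi_{ij}(t)/\Pi_{ij}(0)}-1|\le\vartheta$ for $0\le t\le\tau$. By Jensen's inequality,
\[
\Pi_{ij}(0)(r_{ij}^\tau)^2\le(1-\vartheta)^{-2}\,\frac1\tau\int_0^\tau\Pi_{ij}(t)r_{ij}(t)^2dt .
\]
Summing and using stationarity, we get $\en{r^\tau\mathbf 1_{\rm slow}}\le(1-\vartheta)^{-1}(\E Q(w))^{1/2}$.

On a slow edge, \eqref{eq:quot} also gives $|r^\tau_{ij}|\le\eps/\tau$, and hence $|a_i^\tau+b_j^\tau|\le\Lambda\eps/(2\tau)$. So neither endpoint is clipped unless the event $A_i=\{|u_i(\tau)-u_i(0)|>\Lambda\eps/2\}$ occurs. By \eqref{eq:between}, $|\tilde r^\tau_{ij}|\le|r^\tau_{ij}|+|h^\tau_{ij}|\mathbf 1_{A_i}$ on slow edges.

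Lemma~\ref{lem:time} gives $\mathbb P(A_i)\le C\beta/\Lambda$. Moreover $|h_{ij}^\tau|\le C(\Delta_{ij}+\ell)$, and each row of $\Pi$ has mass $1/M$. By H\"older's inequality and Proposition~\ref{prop:disp},
\[
\en{h^\tau_{ij}\mathbf 1_{A_i}}\le C\sqrt\beta\,(\beta/\Lambda)^\gamma\le C\beta\Lambda^{-\gamma}.
\]
Altogether,
\begin{equation}\label{eq:slow}
\en{\tilde r^\tau\mathbf 1_{\rm slow}}\le(\E Q(w))^{1/2}+C\vartheta+C\beta\Lambda^{-\gamma}.
\end{equation}

\emph{Step 4: fast edges and averaging.} For each edge, \eqref{eq:between} gives
\begin{equation}\label{eq:fast}
\sum_{k:\ \tau_k\omega_{ij}>\vartheta}|\tilde r_{ij}^{\tau_k}|\le3\Lambda\eps\sum_{k:\ \tau_k\omega_{ij}>\vartheta}\frac1{\tau_k}\le\frac{6\Lambda}\vartheta\,\eps\omega_{ij}.
\end{equation}
Let $a=\frac1n\sum_k\tilde a^{\tau_k}$ and $b=\frac1n\sum_k\tilde b^{\tau_k}$. Their entries are bounded by $\Lambda2^n\le B$, and $h-a\oplus b=\frac1n\sum_k\tilde r^{\tau_k}+O(\eps)$. By \eqref{eq:omega}, \eqref{eq:slow} and \eqref{eq:fast},
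\begin{align*}
(\E U_B)^{1/2}&\le(\E Q(w))^{1/2}+C\Big(\vartheta+\beta\Lambda^{-\gamma}+\frac\Lambda{n\vartheta}+\sqrt\eps\Big)\\
&\le(\E Q(w))^{1/2}+C\big(\beta n^{-\gamma/2}+\sqrt\eps\big).
\end{align*}
Squaring and using $\E Q(w)\le C$ completes the proof.
\end{proof}

\subsection{Concentration and the truncated SVD}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(b)}]
Set
\[
B=\min\{M\eps,\eps/\alpha\}^{1/4}\ge2^{1/4},\qquad\zeta=\min\{1,\ \eps^\kappa+(\log B)^{-\kappa}\}.
\]
It suffices to show $\E|Q_\alpha(v)-q|\le C\beta^2\zeta$. Since $\kappa=\gamma/4$, Proposition~\ref{prop:corrector} gives $\E[U_B-Q(w)]\le C\beta^2\zeta^2$.

Let $S$ be $\sqrt{U_B}-\sqrt q$ clipped to $[-1,1]$. It is symmetric in the $X_i$. By \eqref{eq:stable} and $B^4\le M\eps$, we have $\E|S-S'|^2\le C\beta B^{-2}$. Proposition~\ref{prop:ward} now yields
\[
\E[S\,(U_B-q)]\le\E[U_B-Q(w)]+C\ell+C\beta B^{-2\gamma}\le C\beta^2\zeta^2 .
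\]
The product $S\,(U_B-q)$ is nonnegative. If $|\sqrt{U_B}-\sqrt q|\le\zeta$, then $|U_B-q|\le C\zeta$. Otherwise $|S|\ge\zeta$, and $|U_B-q|\le S\,(U_B-q)/\zeta$. Hence
\begin{equation}\label{eq:conc}
\E|U_B-q|\le C\beta^2\zeta,\qquad\text{and therefore}\qquad\E|Q(w)-q|\le C\beta^2\zeta .
\end{equation}
By \eqref{eq:vw}, $\E|Q(v)-q|\le C\beta^2\zeta$. This settles the case $\alpha=0$.

For $\alpha>0$, let $(a,b)$ attain $U_B$, and put $z=(a+a^0,b+b^0)$ with $a^0,b^0$ from \eqref{eq:split}. Then $|z|^2\le CMB^2$. Let $z_{\rm low}$ be the projection of $z$ onto the discarded eigenvectors. Since $\lambda_{\max}(\bH)\le C/M$,
\[
\eps^{-1}z_{\rm low}^\top\bH z_{\rm low}\le CB^2\alpha/\eps\le CB^{-2}.
\]
The vector $z-z_{\rm low}$ is admissible for $Q_\alpha(v)$. Thus
\[
Q(v)\le Q_\alpha(v)\le\Big(\sqrt{U_B}+\|e\|_\Pi+C/B\Big)^2 .
\]
By \eqref{eq:e}, \eqref{eq:conc} and $\E U_B\le C\beta$, both bounds are within $C\beta^2\zeta$ of $q$ in $L^1$.
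\end{proof}

\section{Inconsistent Hessians from Data Clouds}\label{sec:examples}

In both examples we take $v=w\not\equiv0$, so that $q>0$. An instance is an infinitesimal rotation when $\mu$ is uniform on a ball. The first example shows that Theorem~\ref{thm:main} does not follow from the closeness of $\hat\mu,\hat\nu$ to $\mu,\nu$.

\begin{example}[A cloud transported to itself]\label{ex:self}
Let $\mu=\nu$, and take $\bY=\bX$ instead of an independent sample. Then $\E Q(v)\le CM\eps^{d/2}$. In particular, for $\eps=\lambda M^{-2/d}$ with $\lambda>0$ small, $Q(v)$ does not converge to $q$ in probability.
\end{example}
\begin{proof}
By symmetry, $\Pi_{ij}=\sqrt{\Pi_{ii}\Pi_{jj}}\,e^{-|X_i-X_j|^2/2\eps}$, and $\Pi_{ii}\le1/M$. Taking $a=b=0$ in \eqref{eq:Q} gives
\[
\E Q(v)\le\frac C{M\eps}\sum_{i\ne j}\E\Big[|X_i-X_j|^2e^{-|X_i-X_j|^2/2\eps}\Big]\le CM\eps^{d/2}.
\]
If $C\lambda^{d/2}<q$, convergence in probability would contradict Fatou's lemma.
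\end{proof}

For $d\ge3$, independent clouds give a consistent Hessian at the same $\eps$. So at this scale the self-transport Hessian cannot replace the two-sample one. The second example shows that some lower bound on $\eps$ is needed.

\begin{example}[Vanishing regularization at fixed sample size]\label{ex:cold}
Let the clouds be independent, with $M=N$ fixed. As $\eps\to0$, $Q(v)\to0$ almost surely, although $|\E Q(v)-q|\le C\sqrt{\eps+\delta}$.
\end{example}
\begin{proof}
Almost surely the unregularized problem has a unique solution, given by a permutation $\pi$. The mass of $\Pi$ off this permutation decays exponentially in $1/\eps$ \cite{CSM}. With $a_i=h^v_{i\pi(i)}$ and $b=0$, we see that $Q(v)$ is at most $C/\eps$ times that mass. The bound on the mean is in Proposition~\ref{prop:ward}.
\end{proof}

\section{Applications to Shuffled Regression}\label{sec:appl}

Consider a smooth model $F(x;\theta)$ with $\theta\in\R^m$. Fix $\theta_0$, and use the current positions of the source points as coordinates, so that $F(\cdot;\theta_0)=\mathrm{id}$. Along lines through $\theta_0$, the quantities $\hat L''_\alpha(0)$ and $L''(0)$ are quadratic forms in the direction. Denote their matrices by $\hat{\mathcal H}_\alpha$ and $\mathcal H$.

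In shuffled regression the two clouds are usually dependent, since the targets are noisy images of the sources. We call the data \emph{noisy pairs} if $M=N$ and, before shuffling, the pairs $(X_i,Y_i)$ are i.i.d.\ with a fixed law $k\,(\mu\otimes\nu)$. Here the marginals are $\mu$ and $\nu$, the density $k$ is in $L^2(\mu\otimes\nu)$, and the maximal correlation of $X_1$ and $Y_1$ is less than $1$. The last two conditions hold if $k$ is bounded above and below by positive constants.

\begin{corollary}[\textbf{Newton steps}]\label{cor:newton}
Suppose the data are independent samples or noisy pairs. In regimes (i) and (ii) of Corollary~\ref{cor:regimes}, $\hat{\mathcal H}_\alpha\to\mathcal H$ in probability. If $\mathcal H$ is invertible, the empirical Newton step at $\theta_0$ converges in probability to the Newton step of the population Wasserstein loss.
\end{corollary}
\begin{proof}
For independent samples, the first claim follows from Corollary~\ref{cor:regimes} by polarization. The gradient $\hat L'(0)=\frac1M\sum_iv(X_i)\cdot(X_i-\hat T_i)$ converges to $L'(0)$ by Proposition~\ref{prop:disp}. This gives the second claim.

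For noisy pairs, these statistics depend only on the two unordered clouds. The likelihood ratio of shuffled pairs against independent samples is $\mathcal L=\frac1{M!}\sum_\pi\prod_ik(X_i,Y_{\pi(i)})$. Under our conditions on $k$, $\sup_M\E\mathcal L^2<\infty$; see \cite{BH} and \cite[Theorem 1]{JWX}. By the Cauchy--Schwarz inequality, convergence in probability transfers to noisy pairs.
\end{proof}

Averaging over minibatches reaches polynomially smaller $\eps$, including in the plane.

\begin{corollary}[\textbf{Minibatch Hessians}]\label{cor:batch}
Let $\overline{\mathcal H}$ be the average of $n$ independent copies of $\hat{\mathcal H}_0$, each computed from independent samples of sizes $M$ and $N$. Then
\[
\E\|\overline{\mathcal H}-\mathcal H\|\le C\beta^2\eps^\kappa+C\beta n^{-\kappa}.
\]
In particular, $\overline{\mathcal H}\to\mathcal H$ in $L^1$ if $M\to\infty$, $\eps\to0$, $\eps\ge\delta^{1+\kappa/4}$ and $n\beta^{-1/\kappa}\to\infty$.
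\end{corollary}
\begin{proof}
We have $|\hat L''(0)|\le C+C\|\Delta\|_\Pi^2$. By Proposition~\ref{prop:disp}, this has $L^{p/2}$ norm at most $C\beta$. The von Bahr--Esseen inequality \cite{vBE} bounds the fluctuation of the average by $C\beta n^{2/p-1}\le C\beta n^{-\kappa}$. Theorem~\ref{thm:main}(a) bounds the bias.
\end{proof}

\section{Conclusion}

The EOT Hessian between two random clouds estimates the Wasserstein Hessian of the populations. For $d\ge3$ it does so even when the kernel is narrower than the spacing of the points. Neither this fact nor the validity of the truncated SVD requires a lower bound on the spectrum of $\bH$.

Several questions remain open. The rate in Theorem~\ref{thm:main}(b) is logarithmic, and we do not expect it to be sharp. We have not found the smallest $\eps$ at which a single Hessian is consistent. In the plane, our single-sample result does not reach $\eps\asymp1/M$. Finally, the results hold at a parameter chosen independently of the sample, and we have not proved uniformity along a data-dependent Newton trajectory.

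\appendix

\section{Proof of Proposition~\ref{prop:disp}}\label{app:disp}

We prove a Meyers-type estimate by Lipschitz truncation, a method from elliptic regularity \cite{Lewis}. Step 2 adapts the monotonicity argument behind $L^\infty$ bounds for optimal transport \cite{GO}. For unregularized matchings of uniform points on a torus, higher integrability was obtained by Goldman, Koch and Trevisan \cite{GKT} through large-scale regularity theory.

We use the classical matching bound
\begin{equation}\label{eq:AKT}
\E W_3^3(\hat\mu,\mu)+\E W_3^3(\hat\nu,\nu)\le C\delta^{3/2}.
\end{equation}
For the uniform measure on a cube, see \cite{AKT,Ledoux,GT}. The bound transfers to $\mu$ and $\nu$ because they are Lipschitz images of that measure. Indeed, one can map the cube to a ball by a bi-Lipschitz map with constant Jacobian \cite{GHKR}, and then apply a smooth optimal map.

Define
\[
Z=\ell^{-d}\iint e^{-D/2\eps}\,d\hat\mu\,d\hat\nu,\qquad
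\cW=W_3(\hat\mu,\mu)+W_3(\hat\nu,\nu)+\ell(1+Z)^{1/3},\qquad u=\hat\varphi-\varphi .
\]
By \eqref{eq:D} and independence, $\E Z\le C\ell^{-d}\eps^{d/2}\le C$. So $\E\cW^3\le C\ell^3$. Also $\E\int\varphi\,d(\mu-\hat\mu)=0$. It therefore suffices to prove, for each realization with distinct points, that
\begin{equation}\label{eq:det}
\Big(\sum_{ij}\Pi_{ij}\Delta_{ij}^p\Big)^{1/p}\le C\cW,\qquad\int u\,d(\mu-\hat\mu)\le C\cW^2 .
\end{equation}
Let $R$ and $R^*$ be $W_3$-optimal maps from $\mu$ to $\hat\mu$ and from $\nu$ to $\hat\nu$. By convexity, $|\Omega\cap B(x,\varrho)|\ge c\varrho^d$ for $x\in\Omega$ and $\varrho\le C$. Until $p$ is chosen in Step 3, all constants are uniform in $p\in[2,3]$.

\medskip\noindent
\textbf{Step 1: comparison with a block coupling.}
Partition $\Omega$ into the Voronoi cells $V_k$ of a maximal $\ell$-separated subset. They have diameter at most $2\ell$ and mass $\mu(V_k)\ge c\ell^d$. As in the block approximation of \cite{CDPS}, set
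\[
\widetilde\Pi=(R,R^*)_\#\sum_k\frac{\mu|_{V_k}\otimes\nu|_{T(V_k)}}{\mu(V_k)} .
\]
This is a coupling of $\hat\mu$ and $\hat\nu$. It satisfies $\widetilde\Pi\le C\ell^{-d}\,\hat\mu\otimes\hat\nu$ and $\int D^{3/2}d\widetilde\Pi\le C\cW^3$.

View $\Pi$ as a measure, and write $\Pi=\ell^{-d}e^{-s/\eps}\,\hat\mu\otimes\hat\nu$. By \eqref{eq:Pi}, $s(x,y)-D(x,y)-u(x)$ depends only on $y$. Moreover,
\begin{equation}\label{eq:exp}
\int e^{(s-D/2)/\eps}d\Pi=Z,\qquad\int e^{-s/\eps}d\widetilde\Pi\le C .
\end{equation}
Glue the two couplings into a random triple $(x,y,\tilde x)$ with $(x,y)\sim\Pi$ and $(\tilde x,y)\sim\widetilde\Pi$. Denote its expectation by $\avg\cdot$ and its norms by $\|\cdot\|_p$. Let $\Delta=|y-T(x)|$, and define $g\ge0$ by
\[
g^2=\big(s(x,y)-\tfrac12D(x,y)\big)_++\big(-s(\tilde x,y)\big)_++D(\tilde x,y).
\]
By \eqref{eq:exp} and $t_+^{3/2}\le Ce^t$, we have $\|g\|_3\le C\cW$. The identity
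\[
s(x,y)-s(\tilde x,y)=D(x,y)-D(\tilde x,y)+u(x)-u(\tilde x)
\]
and \eqref{eq:D} give
\begin{equation}\label{eq:cacc}
c\Delta^2\le u(\tilde x)-u(x)+g^2,\qquad|x-\tilde x|\le C(\Delta+g).
\end{equation}

\medskip\noindent
\textbf{Step 2: the gradient of $u$ between sample points.}
Let $f(\xi)=|\nabla u(R\xi)|+|R\xi-\xi|$ on $\Omega$, extended by zero. Since $\nabla u(X_i)=\hat T_i-T(X_i)$, Jensen's inequality gives $\|f\|_{L^p(\mu)}\le P$, where $P:=\|\Delta\|_p+\cW$. Let $\cM$ be the centered Hardy--Littlewood maximal operator. We claim that
\begin{equation}\label{eq:mono}
|\nabla u(z)|\le C\big(\cM f(\xi)+|z-\xi|\big)\qquad\text{for all }z,\xi\in\Omega .
\end{equation}

Let $z^*=T^{-1}(\nabla\hat\varphi(z))\in\Omega$ and $\varrho=|z-z^*|\asymp|\nabla u(z)|$. We may assume $\varrho>|z-\xi|$. The midpoint $\bar z$ of $z$ and $z^*$ lies in $\Omega$. By uniform convexity,
\[
(T(z^*)-T(\bar z))\cdot(z-\bar z)\le-c\varrho^2 .
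\]
Suppose that some $\xi_0\in\Omega\cap B(\bar z,c_0\varrho)$ has $f(\xi_0)\le c_0\varrho$. Then $z_0=R\xi_0$ satisfies $|z_0-\bar z|+|\nabla\hat\varphi(z_0)-T(\bar z)|\le Cc_0\varrho$. For $c_0$ small, this gives $(\nabla\hat\varphi(z)-\nabla\hat\varphi(z_0))\cdot(z-z_0)<0$, which contradicts the convexity of $\hat\varphi$. So $f>c_0\varrho$ on $\Omega\cap B(\bar z,c_0\varrho)$. This set lies in $B(\xi,2\varrho)$, and hence $\cM f(\xi)\ge c\varrho$. This proves \eqref{eq:mono}.

Let $K=\cM(|\nabla u|\mathbf 1_\Omega)$. Taking $z=\xi$ in \eqref{eq:mono} gives $K\le C\cM\cM f$. We also have
\[
K(R\xi)\le C\big(K(\xi)+\cM f(\xi)+|R\xi-\xi|\big).
\]
To see this, use \eqref{eq:mono} on balls around $R\xi$ of radius at most $|R\xi-\xi|$. Any larger ball is contained in the ball of twice its radius around $\xi$. The maximal inequality now yields
\begin{equation}\label{eq:K}
\|K\|_{L^p(\mu)}+\|K\|_{L^p(\hat\mu)}\le CP .
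\end{equation}
Finally, $u\in C^1(\overline\Omega)$ satisfies the standard pointwise inequality
\begin{equation}\label{eq:haj}
|u(z)-u(\xi)|\le C|z-\xi|\big(K(z)+K(\xi)\big)\qquad\text{for all }z,\xi\in\Omega .
\end{equation}
It follows from the potential estimate \cite[Lemma 7.16]{GilTru} on the convex set $\Omega\cap B(z,2|z-\xi|)$, by summing over dyadic annuli.

\medskip\noindent
\textbf{Step 3: Lipschitz truncation.}
Fix $\lambda>0$. By \eqref{eq:haj}, $u$ is $C\lambda$-Lipschitz on $\Omega\cap\{K\le\lambda\}$. Let $u_\lambda$ be a $C\lambda$-Lipschitz extension to $\Omega$, with $u_\lambda=0$ if that set is empty. Since $x$ and $\tilde x$ have the same law,
\[
\avg{(u-u_\lambda)(\tilde x)-(u-u_\lambda)(x)}=0 .
\]
The integrand vanishes unless $\bar K:=\max\{K(x),K(\tilde x)\}>\lambda$. With \eqref{eq:cacc}, this gives
\[
\avg{\Delta^2\mathbf 1_{\bar K>\lambda}}\le C\big\langle\big(\lambda(\Delta+g)+g^2\big)\mathbf 1_{\bar K>\lambda}\big\rangle .
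\]
Write $p=2+\sigma$ with $0<\sigma\le1$. Multiply by $\sigma\lambda^{\sigma-1}$ and integrate over $\lambda>0$:
\[
\avg{\Delta^2\bar K^\sigma}\le C\sigma\avg{(\Delta+g)\bar K^{1+\sigma}}+C\avg{g^2\bar K^\sigma}.
\]
By \eqref{eq:cacc} and \eqref{eq:haj}, $\Delta\le C(\bar K+g)$. So $\Delta^p\le C\Delta^2(\bar K^\sigma+g^\sigma)$. H\"older's inequality, \eqref{eq:K} and $\cW\le P$ then give
\[
P^p\le C\big(\avg{\Delta^p}+\cW^p\big)\le C\sigma P^p+C\cW^\sigma P^2 .
\]
Here $C$ does not depend on $\sigma$, and $P$ is finite. Choosing $\sigma$ with $C\sigma\le1/2$ gives $P\le C\cW$. This is the first bound in \eqref{eq:det}. For the second, \eqref{eq:K} and \eqref{eq:haj} give
\[
\int u\,d(\mu-\hat\mu)=\int\big(u(\xi)-u(R\xi)\big)d\mu\le C\int|R\xi-\xi|\big(K(\xi)+K(R\xi)\big)d\mu\le C\cW^2 .
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:pop}}\label{app:pop}

We have $L(t)=\min_\pi\int\frac12|F_t(x)-y|^2d\pi$, over couplings $\pi$ of $\mu$ and $\nu$. Write $z=y-T(x)$. Then $x\cdot z=\varphi^*(y)-\varphi^*(T(x))-D(x,y)$. Every function of the form $f(y)-f(T(x))$ has zero integral under $\pi$. Using \eqref{eq:taylor}, we obtain
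\[
L(t)=\int\tfrac12|F_t-T|^2d\mu-\max_\pi\int\Big(t\,w(x)\cdot z-D(x,y)+O\big(|t||z|^2+t^2|z|\big)\Big)d\pi .
\]
For small $t$, the last integrand is negative unless $|z|\le C|t|$, by \eqref{eq:D}. In that range, $D(x,y)=\frac12z\cdot(\nabla^2\varphi(x))^{-1}z+O(|t|^3)$. So the integrand is at most $\frac{t^2}2w\cdot\nabla^2\varphi\,w+O(|t|^3)$ everywhere.

Let $\Theta_t$ be the flow of $w$. The map $y=T(\Theta_t(x))$ defines an admissible coupling, and for it $z=t\,\nabla^2\varphi\,w+O(t^2)$. This coupling attains the bound up to $O(|t|^3)$. Hence
\[
L(t)=\int\tfrac12|F_t-T|^2d\mu-\tfrac12t^2q+O(|t|^3),
\]
and the lemma follows by expanding the first term. \qed

\end{document}
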